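# A Sharp Worst-Case Limit on Switching between Histogram Predictors

Claude

*Autonomous unpublished manuscript*

**Abstract**

On i.i.d. data from a strictly positive Lipschitz density, switching between histogram predictors achieves expected redundancy $O(n^{1/3})$, against $O(n^{1/3}(\log n)^{2/3})$ for standard universal coding. We show that on worst-case sequences this advantage disappears, even in the leading constant. Let $f$ be any non-uniform, strictly positive Lipschitz density on $[0,1]$, with Fisher information $I$. Every predictor that issues weighted averages of the equal-width Laplace histogram predictions has worst-case redundancy at least $(1-o(1))(I/32)^{1/3}n^{1/3}(\log n)^{2/3}$ nats relative to $f$. This holds even if the weights depend on the past data, on $n$ and on $f$. Conversely, the ordinary Bayesian mixture matches this bound, provided its prior on the number of bins decays at most exponentially. Hence no method of switching between these histograms reaches the worst-case rate $O(n^{1/3})$ that is available to unrestricted codes.

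## 1 Introduction

When several models compete to predict a sequence, the simple ones tend to do best early on and the complex ones later. Van Erven, De Rooij and Grünwald [13] designed the *switch-code* to exploit this effect. They compare it with its constituent predictors on individual sequences, but they prove its advantage in density estimation only in expectation. We ask whether that advantage extends to individual sequences, either for the switch-code or for any other way of combining the same predictors.

A predictor $P$ maps every finite sequence $x^t\in[0,1]^t$ to a density $P(\cdot\mid x^t)$ for the next outcome, and $P(x^n)=\prod_{t<n}P(x_{t+1}\mid x^t)$. Logarithms are natural. The redundancy of $P$ relative to a density $f$, and its worst case, are

$$\mathcal R(f,P,x^n):=\sum_{t=1}^n\log f(x_t)-\log P(x^n),\qquad \mathcal R_n(f,P):=\sup_{x^n}\mathcal R(f,P,x^n).$$

Let $\mathcal T$ be the set of strictly positive Lipschitz densities on $[0,1]$. It contains the class studied in [10, 13].

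**Histogram Predictors** The Laplace histogram with $m$ equal-width bins predicts

$$P_m(x\mid x^t):=m\,\frac{n_x(x^t)+1}{t+m},\tag{1}$$

where $n_x(x^t)$ counts the past outcomes in the bin of $x$. Standard universal coding uses the Bayesian mixture $P_{\rm mix}(x^n)=\sum_m w(m)P_m(x^n)$. On i.i.d. data from $f\in\mathcal T$ its expected redundancy is $O(n^{1/3}(\log n)^{2/3})$ [15]. The switch-code achieves $O(n^{1/3}\log\log n)$ [13], and its successor, the switch distribution, achieves $O(n^{1/3})$ [14].

**Combinations** We call $P$ a *combination* if

$$P(\cdot\mid x^t)=\sum_{m\ge1}W_m(x^t)\,P_m(\cdot\mid x^t)$$

for measurable weights $W_m(x^t)\ge0$ that sum to one. Every Bayesian mixture over sequences of bin numbers has this form, whatever its prior and however often it switches. So does every rule that selects or weights the predictors (1) by cross-validation or by an information criterion. For each non-uniform $f\in\mathcal T$ we find the smallest worst-case redundancy of a combination, up to a factor $1+o(1)$, and we show that $P_{\rm mix}$ attains it under the usual priors.

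**The Central Idea** Our hard sequence has two stages. The first plants a faint, fine-scale pattern in the counts. A histogram with $m$ bins pays about $m/(2t)$ per outcome to learn its parameters, and the pattern grows just slowly enough that detecting it does not repay this cost.

A weighted average could still profit by hedging between histograms that see the pattern and histograms that do not. To prevent this, we keep the pattern in a region that receives almost no outcomes. We move it back and forth between two mirror-image regions, so that the counts of neither fall behind.

The second stage erases most of the pattern while filling in the shape of $f$. Fine histograms now lose because they trust the pattern, and coarse histograms lose because they cannot resolve $f$. These losses occur at the same time, so no choice of weights avoids both.

Section 2 states the results. Sections 3 and 4 prove the lower bound, and Section 5 proves the upper bound. Section 6 discusses earlier work.

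## 2 Worst-Case Redundancy of Combinations

Fix a non-uniform $f\in\mathcal T$, let $I:=\int (f')^2/f>0$, and define

$$V_n:=(I/32)^{1/3}\,n^{1/3}(\log n)^{2/3}.$$

**Theorem 1 (Lower Bound for All Combinations).** *For every non-uniform $f\in\mathcal T$,*

$$\inf_P\mathcal R_n(f,P)\ge(1-o(1))\,V_n,$$

*where the infimum is over all combinations.*

**Theorem 2 (Matching Upper Bound).** *Suppose that, for some constant $C$, the predictor $P$ satisfies*

$$\log P(x^n)\ge\log P_m(x^n)-C(m+\log n)\quad\text{for all }n,\ m\le n\text{ and }x^n.\tag{2}$$

*Then $\mathcal R_n(f,P)\le(1+o(1))\,V_n$ for every non-uniform $f\in\mathcal T$.*

Condition (2) holds for $P_{\rm mix}$ whenever $-\log w(m)=O(m)$. It also holds for the switch distribution with the priors of [14], and for the switch-code of [13, Theorem 5] with at least $n$ models. All three therefore have worst-case redundancy asymptotic to $V_n$.

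We write $\ell:=\log f$, $L:=\log n$ and $M:=\lceil(nI/(4L))^{1/3}\rceil$. Then $n\asymp M^3L$ and

$$V_n=\min_{m>0}\Big\{\frac{nI}{24m^2}+\frac{mL}{3}\Big\}\sim\frac{ML}{2}.\tag{3}$$

We identify functions with the measures of which they are densities, and write $\langle F,\nu\rangle=\int F\,d\nu$. The function $\Pi_m\nu$ equals $m\nu(b)$ on each of the $m$ bins $b$. On $L^2$, the map $\Pi_m$ is an orthogonal projection. Let

$$\operatorname{Cov}_m(F,G):=\langle F,G-\Pi_mG\rangle=\frac m2\sum_b\iint_{b\times b}(F(x)-F(z))(G(x)-G(z))\,dx\,dz,$$

and let $\zeta_m(x):=mx-\lfloor mx\rfloor-\frac12$.

**Lemma 3 (Binning).**

(a) *$|\operatorname{Cov}_m(F,G)|\le \operatorname{Lip}(F)\operatorname{Lip}(G)/m^2$. If $F$ and $G$ are non-decreasing functions of $f$, then $\operatorname{Cov}_m(F,G)\ge0$.*

(b) *If $F$ is Lipschitz, then $\|m(F-\Pi_mF)-F'\zeta_m\|_2\to0$, and $m^2\int H(F-\Pi_mF)^2\to\frac1{12}\int H(F')^2$ for every continuous $H$. If $F$ is also non-constant, then $\inf_m m^2\operatorname{Cov}_m(F,F)>0$.*

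(c) *If $h$ is the uniform density on an interval of length $1/N$, then $\frac13\min(m,N)\le\|\Pi_mh\|_2^2\le\min(m,N)$. If the interval lies in one bin, then $\|\Pi_mh\|_2^2=m$.*

*Proof.* Part (a) follows from the double integral.

The first limit in (b) holds for $F\in C^1$ by Taylor expansion. It extends to Lipschitz $F$ by approximation, because both terms are linear in $F$ and have norm at most $\|F'\|_2$. The second limit follows since $\zeta_m^2\to1/12$ weakly. A non-constant continuous $F$ has $\operatorname{Cov}_m(F,F)>0$ for each $m$, which gives the last claim.

For (c), note that $\Pi_mh$ is a density bounded by $\min(m,N)$, with support of length at most $1/N+2/m$. □

## 3 Planning the Counts

Fix $0<\varepsilon<1/10$ and let $n$ be large. In this section and the next, the positive constants $c,C$ and all asymptotic notation may depend on $f$ and $\varepsilon$. They are uniform in the time $t$, in $1\le m\le n^2$, and in the combination. Set

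$$t_0:=\lceil n^{1/3+\varepsilon}\rceil,\qquad N:=\lceil M\sqrt L\rceil,\qquad J:=\lceil n^{1/3-\varepsilon/2}\rceil.$$

We first construct a pattern whose visible energy grows in proportion to the number of bins.

**Lemma 4 (The Pattern).** *Fix $y\in(0,1)$. There is a function $\varphi$, supported within distance $J/N$ of $y$, such that $\int\varphi=0$, $\|\varphi\|_\infty\le2N/\sqrt J$, $\|\varphi\|_2^2\le N$, $\|\varphi\|_1\le\sqrt J$, and $\rho(m):=\|\Pi_m\varphi\|_2^2$ satisfies*

$$\min(m,2M)-o(M)\le\rho(m)\le\min(m,N)+o(M).\tag{4}$$

*Proof.* Take $J$ consecutive bins of width $1/N$, the first containing $y$, with uniform densities $h_1,\dots,h_J$. Let $\varphi_0=J^{-1/2}\sum_j\sigma_jh_j$, where the $\sigma_j$ are independent random signs. Then

$$\|\Pi_m\varphi_0\|_2^2=\frac1J\sum_j\|\Pi_mh_j\|_2^2+\frac1J\sum_{i\ne j}\sigma_i\sigma_j\langle h_i,\Pi_mh_j\rangle.$$

The first term satisfies (4) by Lemma 3(c). For $m>6M$ this is immediate. For $m\le6M$, the $m$-bin grid cuts at most $Jm/N+1=o(J)$ of the $J$ intervals.

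The second term has variance at most $2N^2/J$, by Bessel's inequality. Bonami's inequality [1] bounds the $L^p$ norm of a quadratic polynomial in independent signs by $p-1$ times its $L^2$ norm. Taking $p=100$, the expected maximum of the absolute value of this term over $m\le n^2$ is $O(n^{0.02}N/\sqrt J)=o(M)$.

We can therefore fix signs for which this maximum is $o(M)$ and whose average satisfies $\bar\sigma^2\le4/J$. Put $\varphi=J^{-1/2}\sum_j(\sigma_j-\bar\sigma)h_j$. Since $\|\varphi-\varphi_0\|_2^2\le4N/J$, centring changes the squared norm of each projection by $O(N/\sqrt J)=o(M)$. The norm bounds follow directly. □

The intended density of the counts at time $t$ will be $B_t+S_t$, where $B_t$ is a smooth background and $S_t$ carries the pattern. Time is continuous for now, and a dot denotes a time derivative.

**Proposition 5 (The Plan).** *There exist $t_1\in(t_0,n)$, numbers $\gamma_t$, and functions $B_t,S_t$ on $[0,1]$, all continuous and piecewise smooth in $t\in[t_0,n]$, with the following properties. The map $t\mapsto\gamma_t$ is non-decreasing, vanishes for $t\le t_1$, and has $\gamma_n=1$. Moreover:*

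(P1) *$\int B_t=t$, $\int S_t=0$ and $B_n=nf$. We have $c\le B_t/t\le C$ and $L^{-2}/2\le\dot B_t\le C$, and both $B_t/t$ and $\dot B_t$ have Lipschitz constant at most $C$. For $t\le t_1$, $\|B_t/t-1\|_\infty\le CL^{-3}$.*

(P2) *Both $H=S_t/t$ and $H=\dot S_t$ satisfy $\|H\|_\infty\le L^{-3}$, $\|H\|_2\le L^9\sqrt{N/t}$ and $\|H\|_1\le L^9\sqrt{J/t}$. Also $\int S_{t_0}^2/B_{t_0}\le N$.*

(P3) *$\operatorname{Cov}_m(\dot B_t/B_t,B_t)\ge cL^{-7}m^{-2}$.*

(P4) *The quantity $\Lambda_t(m):=(1-\varepsilon)\operatorname{Cov}_m(\dot B_t/B_t,B_t)-\langle\dot S_t/B_t,\Pi_mS_t\rangle$ satisfies*

$$\Lambda_t(m)\ge\begin{cases}-\dfrac{(1-\varepsilon)\min(m,N)+o(M)}{2t}&\text{if }t<t_1,\\[2mm](1-6\varepsilon)\,\dot\gamma_tV_n&\text{if }t>t_1.\end{cases}$$

In Section 4, $\Lambda_t(m)$ will bound the loss per unit of weight placed on $m$ bins, apart from sampling effects.

*Proof.* **Layers.** Choose $\min f=z_0<\dots<z_k=\max f$ with $k\ge4$ and $z_j/z_{j-1}\le e^\varepsilon$. Let

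$$\psi_j:=\min(\ell,\log z_j)-\min(\ell,\log z_{j-1}).$$

Each $\psi_j$ is non-negative, Lipschitz and non-constant, and is a non-decreasing function of $f$. We have $\ell=\log z_0+\sum_j\psi_j$. The numbers $I_j:=z_{j-1}\int(\psi_j')^2$ satisfy $\sum_jI_j\ge e^{-\varepsilon}I$.

**Two regions.** An asterisk denotes reflection under $x\mapsto1-x$. Choose an irrational $y\in(0,1)$ with $f(y)<z_1$, and an index $i\ge2$ with $f(y^*)\notin[z_{i-1},z_i]$. For some $d>0$, the $2d$-neighbourhoods of $y$ and $y^*$ are disjoint, lie in $(0,1)$, and $\psi_i$ is constant on each.

Let $A\subset(y-d,y+d)$ be an interval around $y$ that contains no fraction with denominator at most $1/d$. Suppose that $F$ is a bounded function of $\psi_i$, and that $v_1,v_2$ have integral zero and are supported in $A$ and $A^*$ respectively. Then for every $m$,

$$\operatorname{Cov}_m(v_1,F)=\operatorname{Cov}_m(v_2,F)=\langle v_1,\Pi_mv_2\rangle=0.\tag{5}$$

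Indeed, if $m\le1/d$, then each of $A,A^*$ lies in a single bin. If $m>1/d$, then the bins meeting them lie in the respective neighbourhoods.

**The main background.** The second stage fills in the layers one at a time. For $s\in[0,k]$ define

$$\vartheta_j(s):=\min\{1,\max\{0,s-j+1\}\},\qquad T(s):=nz_0e^{-\varepsilon(1-s/k)}\int\exp\sum_j\vartheta_j(s)\psi_j.$$

Then $T(k)=n$ and $\varepsilon/k\le(\log T)'\le2\varepsilon$. Let $t_1:=T(0)=nz_0e^{-\varepsilon}$. Put $s=0$ for $t\le t_1$ and $s=T^{-1}(t)$ afterwards, so that $\dot s\asymp1/n$ for $t>t_1$. Regarding $\vartheta_j$ as a function of $t$, set

$$\gamma_t:=\frac{\sum_jI_j\vartheta_j^2}{\sum_jI_j},\qquad\theta_i:=(1-L^{-3})\vartheta_i+L^{-4}\log t,\qquad\theta_j:=\vartheta_j\quad(j\ne i).$$

Let $q_t$ be the density proportional to $\exp\sum_j\theta_j\psi_j$, and let $b_t:=tq_t$. Then $b_n=nf$ and

$$\dot b_t/b_t=1/t+\sum_j\dot\theta_j\big(\psi_j-\langle\psi_j,q_t\rangle\big).\tag{6}$$

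Let $\beta_j$ be the value of $b_t$ where $f=z_{j-1}$. Then $b_t-\theta_j\beta_j\psi_j$ is a non-decreasing function of $f$, so Lemma 3 gives

$$\operatorname{Cov}_m(\dot b_t/b_t,b_t)\ge\sum_j\dot\theta_j\theta_j\beta_j\operatorname{Cov}_m(\psi_j,\psi_j)\ge cL^{-7}m^{-2}.\tag{7}$$

The last step keeps only the term $j=i$, for which $\dot\theta_i\ge L^{-4}/t$, $\theta_i\ge L^{-3}/3$ and $\beta_i\ge ct$.

**First stage: $t\le t_1$.** Fix a Lipschitz function $u$ supported in $A$, with $\int u=0$, $-\frac14\le u\le1$, and $u=1$ near $y$. Define even, 1-periodic functions $v$ and $\chi$ as follows:

| $\tau$ | $[0,\frac18]$ | $(\frac18,\frac38]$ | $(\frac38,\frac12]$ |
|---|---|---|---|
| $v(\tau)$ | $-1$ | $-1$ | $3$ |
| $\chi(\tau)$ | $1$ | $\cos(2\pi(\tau-\frac18))$ | $0$ |

Then $\chi(\tau)^2+\chi(\tau+\frac12)^2=1$. The integral $\bar v(\tau):=\int_0^\tau v$ is periodic and vanishes at $0$ and $\frac12$.

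Take $\varphi$ from Lemma 4. With $\tau:=L^8\log(t/t_1)$ and $\eta_t:=1+(1-\varepsilon)\log(t/t_0)\le L$, define

$$\begin{aligned}B_t&:=b_t+U_t,&U_t&:=(1-L^{-2})\,tL^{-8}\big[\bar v(\tau)u+\bar v(\tau+\tfrac12)u^*\big],\\S_t&:=a_t\varphi+\tilde a_t\varphi^*,&a_t&:=\chi(\tau)\sqrt{\eta_tB_t(y)},\qquad\tilde a_t:=\chi(\tau+\tfrac12)\sqrt{\eta_tB_t(y^*)}.\end{aligned}$$

In this stage $q_t=1+O(L^{-3})$ is a function of $\psi_i$ alone, and

$$\dot B_t=1+(1-L^{-2})\big[v(\tau)u+v(\tau+\tfrac12)u^*\big]+O(L^{-3}).$$

The bracket is at least $-1$, so the bounds in (P1) hold. Moreover, $\dot B_t(y)\le2L^{-2}$ whenever $a_t\ne0$, and $\dot B_t(y^*)\le2L^{-2}$ whenever $\tilde a_t\ne0$. Thus a region receives few outcomes while it holds the pattern.

For (P3), write

$$\frac{t\dot B_t}{B_t}=\frac{t\dot b_t}{b_t}+\frac{\dot U_t}{q_t}-\frac{\dot B_tU_t}{q_tB_t},\qquad\frac{B_t}t=q_t+\frac{U_t}t.$$

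The last term of each expression has Lipschitz constant $O(L^{-8})$, and $\operatorname{Cov}_m(\dot U_t/q_t,q_t)=0$ by (5). Hence $\operatorname{Cov}_m(\dot B_t/B_t,B_t)$ differs from the left side of (7) by $O(L^{-8}m^{-2})$. This proves (P3).

For (P4), note that $B_t$ is constant on the support of $\varphi$ and on that of $\varphi^*$. Reflection preserves every grid, so $\|\Pi_m\varphi^*\|_2^2=\rho(m)$. The cross terms vanish by (5). Therefore

$$\begin{aligned}\langle\dot S_t/B_t,\Pi_mS_t\rangle&=\frac{\rho(m)}2\bigg[\dot\eta_t+\eta_t\Big(\chi(\tau)^2\frac{\dot B_t(y)}{B_t(y)}+\chi(\tau+\tfrac12)^2\frac{\dot B_t(y^*)}{B_t(y^*)}\Big)\bigg]\\&\le\frac{\rho(m)}{2t}\Big(1-\varepsilon+\frac CL\Big).\end{aligned}$$

Now (P4) follows from (4), (P3) and $N/L=o(M)$.

**Second stage: $t\ge t_1$.** Since $U_{t_1}=0$ and $\tilde a_{t_1}=0$, we may continue with

$$B_t:=b_t,\qquad S_t:=a_t\varphi,\qquad a_t:=a_{t_1}\sqrt{1-(1-\varepsilon)\gamma_t}.$$

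Property (P3) is now (7). Differentiating $\log t=\log T(s)$ and using (6) gives

$$\dot B_t/B_t\ge\dot s\,\varepsilon/k-O(L^{-3}/n)\ge c/n,$$

from which (P1) follows. The definition of $T$ also gives

$$B_t=(1+O(L^{-3}))\,nz_0e^{-\varepsilon(1-s/k)}\exp\sum_j\vartheta_j\psi_j.$$

Suppose that $j-1<s<j$. Then $\beta_j\ge(1-o(1))e^{-\varepsilon}nz_{j-1}$ and $\dot\theta_j\theta_j\ge(1-o(1))\dot\gamma_t\sum_lI_l/(2I_j)$. Keep only term $j$ in (7) and apply Lemma 3(b). For a suitable constant $m_0$ we obtain

$$\operatorname{Cov}_m(\dot B_t/B_t,B_t)\ge\begin{cases}(1-3\varepsilon)\,\dot\gamma_t\,nI/(24m^2)&\text{if }m\ge m_0,\\c\,\dot\gamma_t\,n&\text{if }m<m_0.\end{cases}\tag{8}$$

On the support of $\varphi$ we have $B_t(y)/B_t=1+O(J/N)$. Hence

$$-\langle\dot S_t/B_t,\Pi_mS_t\rangle=(1-\varepsilon)\,\dot\gamma_t\,\frac{\eta_{t_1}}2\,\frac{B_{t_1}(y)}{B_t(y)}\,\big(\rho(m)+O(J)\big).$$

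Here $\eta_{t_1}\sim(1-\varepsilon)(\frac23-\varepsilon)L$. Since $B_t(y)\le nf(y)\le nz_0e^\varepsilon$, the ratio $B_{t_1}(y)/B_t(y)$ lies between $(1-o(1))e^{-2\varepsilon}$ and $1$. By (4), the expression is at least

$$\dot\gamma_t\Big[(1-5.5\varepsilon)\,\frac L3\min(m,2M)-o(ML)\Big].$$

Add $1-\varepsilon$ times (8). For $m\le2M$ apply (3), and for $m>2M$ use $2ML/3>V_n$. This proves (P4).

**Size of the pattern.** In both stages the coefficients of $\varphi$ and $\varphi^*$ are $O(\sqrt{tL})$, and their derivatives are $O(L^8\sqrt{L/t})$. Also $N/\sqrt{Jt_0}\le n^{-\varepsilon/4+o(1)}$, so Lemma 4 gives the norm bounds in (P2). Finally, $\int S_{t_0}^2/B_{t_0}=\eta_{t_0}\|\varphi\|_2^2\le N$. □

## 4 Sampling the Sequence

We now turn the plan into a random sequence. In the first stage we add negative feedback, which steers new outcomes away from places that have been oversampled by chance. This makes the learning cost $m/(2t)$ linear in the weights, so that averaging cannot reduce it.

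Let $G_t:=B_t+S_t$. For integers $0\le t<n$, put $g_t:=G_{t_0}/t_0$ if $t<t_0$, and $g_t:=G_{t+1}-G_t$ otherwise. These are densities with $L^{-2}/4\le g_t\le C$.

Let $N_1:=\lceil ML\rceil$ and $\Pi:=\Pi_{N_1}$, and call the bins of $\Pi$ *cells*. Set $\kappa_t:=1/(\varepsilon t)$ for $t_0\le t<t_1$, and $\kappa_t:=0$ otherwise. Starting from the zero measures $Y_0=\nu_0=0$, draw $X_{t+1}$ from

$$p_t:=\begin{cases}g_t-\kappa_t\Pi Y_t&\text{if }\|\kappa_t\Pi Y_t\|_\infty\le L^{-3},\\g_t&\text{otherwise,}\end{cases}\tag{9}$$

and update

$$D_{t+1}:=\delta_{X_{t+1}}-p_t,\qquad Y_{t+1}:=(1-\kappa_t)Y_t+D_{t+1},\qquad\nu_{t+1}:=\nu_t-\kappa_t\Pi Y_t+D_{t+1}.$$

Each $Y_t$ has total mass zero, so $p_t$ is a density bounded by $C$. The $D_i$ are martingale differences. For fixed $t$, let $\lambda_i:=\prod_{j=i}^{t-1}(1-\kappa_j)$ and $Q_i:=\mathrm{Id}-(1-\lambda_i)\Pi$. By induction,

$$Y_t=\sum_{i\le t}\lambda_iD_i,\qquad\nu_t=\sum_{i\le t}Q_iD_i.\tag{10}$$

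In particular, $Y_t$ and $\nu_t$ have mean zero.

We say that an event holds *with overwhelming probability* if it fails with probability $O(e^{-cL^2})$. An intersection of polynomially many such events has the same property.

Freedman's inequality [5] concerns martingale differences bounded by $b$ whose conditional variances sum to at most $\sigma^2$. It states that their sum exceeds $x$ in absolute value with probability at most $2\exp(-x^2/(2\sigma^2+2bx))$. Thus, for deterministic $F_i$ with $\|F_i\|_2\le\alpha$ and $\|F_i\|_\infty\le\beta$, with overwhelming probability

$$\Big|\sum_{i\le t}\langle F_i,D_i\rangle\Big|\le C\big(L\alpha\sqrt t+L^2\beta\big).\tag{11}$$

Applied to each cell, this gives $\|\Pi Y_t\|_\infty\le CL\sqrt{tN_1}$ for $t\ge t_0$. So, with overwhelming probability, the second case of (9) never occurs. The counts $Z_t:=\sum_{i\le t}\delta_{X_i}$ then equal $G_t+\nu_t$ for all $t\ge t_0$. It also follows that $\|Ep_t-g_t\|_\infty=O(n^{-2})$.

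**Lemma 6 (Feedback).** *With overwhelming probability, for all integers $t_0\le t<t_1$ and $m\le n^2$,*

$$\kappa_t\langle\Pi Y_t/B_t,\Pi_m\nu_t\rangle\ge\frac{(1-\varepsilon)\min(m,N)-o(M)}{2t}.$$

*Proof.* By (10),

$$t\langle\Pi Y_t/B_t,\Pi_m\nu_t\rangle=\sum_{i,j\le t}\iint H_{ij}(x,z)\,D_i(dx)\,D_j(dz),$$

where $H_{ij}(x,z):=\lambda_i\langle(t/B_t)\Pi\delta_x,\Pi_mQ_j\delta_z\rangle$. These kernels are deterministic and bounded by $CN_1$. The integral of $|H_{ij}|$ in either variable is at most $C$, so the integral of $H_{ij}^2$ is at most $CN_1$. In each variable, $H_{ij}$ is a step function with at most $N_1+m$ steps.

The terms with $i\ne j$ sum to $\sum_j\langle F_j,D_j\rangle$, where

$$F_j(z):=\sum_{i<j}\int\big[H_{ij}(x,z)+H_{ji}(z,x)\big]D_i(dx)$$

depends only on $X^{j-1}$. By (11) and a union bound over the steps, $\|F_j\|_\infty\le CL\sqrt{tN_1}$ for all $j$ with overwhelming probability. Replace $F_j$ by zero whenever this fails, and apply Freedman's inequality again. The off-diagonal sum is then $O(L^2t\sqrt{N_1})=o(tM)$ with overwhelming probability.

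The $i$-th diagonal term is $H_{ii}(X_i,X_i)+O(1)$. By Freedman's inequality we may replace these terms by their conditional means $\int H_{ii}(x,x)p_{i-1}(x)\,dx$, at total cost $O(t+LN_1\sqrt t)=o(tM)$.

By (P1) and (P2), $p_{i-1}$ varies by $O(L^{-3})$ on each cell, and $t/B_t=1+O(L^{-3})$. Replacing $p_{i-1}$ by $\Pi p_{i-1}$ and $t/B_t$ by $1$ thus costs $O(N_1L^{-3})=o(M)$ per term.

Now let $x$ be uniform on a cell, with density $h$. Then $\Pi\delta_x=h$ and the mean of $Q_i\delta_x$ is $\lambda_ih$. So the mean of the modified kernel at $(x,x)$ is $\lambda_i^2\|\Pi_mh\|_2^2$. If $m>3N$, Lemma 3(c) gives $\|\Pi_mh\|_2^2\ge N$. If $m\le3N$, then $\|\Pi_mh\|_2^2=m$ except on cells of total probability $O(m/N_1)=o(1)$. Hence

$$t\langle\Pi Y_t/B_t,\Pi_m\nu_t\rangle\ge(1-o(1))\min(m,N)\,\Sigma_t-o(tM),\qquad\Sigma_t:=\sum_{i\le t}\lambda_i^2.$$

Finally, $\Sigma_{t_0}=t_0$ and $\Sigma_{t+1}=(1-\kappa_t)^2\Sigma_t+1$. Induction gives $\Sigma_t\ge t/(1+2/\varepsilon)$, so $\kappa_t\Sigma_t\ge1/(2+\varepsilon)>(1-\varepsilon)/2$. □

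*Proof of Theorem 1.* Let $P$ be any combination and let $t\ge t_0$. By (1),

$$P_m(\cdot\mid X^t)=\frac m{t+m}\cdot\frac{\Pi_1Z_t}t+\frac t{t+m}\cdot\frac{\Pi_mZ_t}t.$$

For $m>n^2$ the second weight is at most $1/n$. Applying $\log x\le x-1$ to the ratio of $P(\cdot\mid X^t)$ and $B_t/t$ therefore gives

$$\langle p_t,\log P(\cdot\mid X^t)\rangle\le\langle p_t,\log(B_t/t)\rangle+\max_{m\le n^2}\langle p_t/B_t,\Pi_mZ_t\rangle-1+O(1/n).\tag{12}$$

The right side does not involve the weights of $P$.

With overwhelming probability we may substitute $p_t=g_t-\kappa_t\Pi Y_t$ and $Z_t=G_t+\nu_t$. Since $Y_t$ has mass zero, this yields

$$\begin{aligned}\langle p_t/B_t,\Pi_mZ_t\rangle={}&\langle g_t/B_t,\Pi_mG_t\rangle+\langle g_t/B_t,\nu_t\rangle-\kappa_t\langle\Pi Y_t/B_t,\Pi_m\nu_t\rangle\\&+t^{-1}\langle F_1,\nu_t\rangle-\kappa_t\langle F_2,Y_t\rangle,\end{aligned}\tag{13}$$

where $F_1:=(\Pi_m-\mathrm{Id})(tg_t/B_t)$ and $F_2:=\Pi\big((\Pi_mG_t)/B_t-1\big)$. By (P1) and (P2), both functions are bounded by $C$ and have $L^2$ norm at most $C/m+CL^9\sqrt{N/t}$. By (10) and (11), the second line of (13) is at most $CL/(m\sqrt t)+o(M)/t$ with overwhelming probability.

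The first term of (13) equals $\int_t^{t+1}\langle\dot G_s/B_s,\Pi_mG_s\rangle\,ds+O(1/t)$. Expand $G_s=B_s+S_s$, and use $\int\dot B_s=1$ and $\int\dot S_s=0$. The integrand becomes

$$1-\operatorname{Cov}_m(\dot B_s/B_s,B_s)+\langle\dot S_s/B_s,\Pi_mS_s\rangle+\langle\dot B_s/B_s,S_s\rangle+O\Big(\frac{\|S_s/s\|_1+\|\dot S_s\|_1}m\Big).$$

By (P2), all errors proportional to $1/m$ total at most $CL^9\sqrt J/(m\sqrt t)$. By (P3) and the arithmetic-geometric mean inequality, this is at most

$$\varepsilon\operatorname{Cov}_m(\dot B_s/B_s,B_s)+CL^{25}J/t,$$

and $L^{25}J=o(M)$.

The terms that still depend on $m$ are $-\Lambda_s(m)$ and the feedback term. For $s<t_1$ their sum is at most $o(M)/t$, by (P4) and Lemma 6. For $s>t_1$ we use the second case of (P4), and the feedback term is at most $o(M)/t$. So, with overwhelming probability,

$$\max_{m\le n^2}\langle p_t/B_t,\Pi_mZ_t\rangle-1\le\langle g_t/B_t,\nu_t\rangle+\int_t^{t+1}\Big[\langle\dot B_s/B_s,S_s\rangle-(1-6\varepsilon)\dot\gamma_sV_n\Big]ds+\frac{o(M)}t.$$

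The random quantities here are always bounded by a constant, so the exceptional event is negligible in expectation. The term $\langle g_t/B_t,\nu_t\rangle$ has mean zero. Furthermore,

$$E\langle p_t,\log(B_t/t)\rangle=\int_t^{t+1}\langle\dot G_s,\log(B_s/s)\rangle\,ds+O(1/t),$$

$$\frac d{ds}\langle G_s,\log(B_s/s)\rangle=\langle\dot G_s,\log(B_s/s)\rangle+\langle\dot B_s/B_s,S_s\rangle.$$

Take expectations in (12) and sum over $t_0\le t<n$. Since $B_n=nf$,

$$E\log\frac{P(X^n)}{P(X^{t_0})}\le\langle G_n,\ell\rangle-\langle G_{t_0},\log(B_{t_0}/t_0)\rangle-(1-6\varepsilon)V_n+o(ML).$$

The first $t_0$ outcomes are i.i.d. with density $G_{t_0}/t_0$. By non-negativity of relative entropy and $\log x\le x-1$,

$$E\log P(X^{t_0})\le\langle G_{t_0},\log(G_{t_0}/t_0)\rangle\le\langle G_{t_0},\log(B_{t_0}/t_0)\rangle+\int S_{t_0}^2/B_{t_0}.$$

The last integral is at most $N=o(ML)$. Finally, $E\sum_{t\le n}\ell(X_t)=\langle G_n,\ell\rangle+o(1)$. Hence

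$$\mathcal R_n(f,P)\ge E\,\mathcal R(f,P,X^n)\ge(1-6\varepsilon-o(1))V_n,$$

uniformly in $P$. Since $\varepsilon$ is arbitrary, the theorem follows. □

## 5 Redundancy of the Bayesian Mixture

An adversary can hurt a single histogram by placing the outcomes at the end of each bin where $f$ is largest. We show that it cannot do this to many histograms at once without creating structure that a finer histogram exploits.

*Proof of Theorem 2.* Fix $x^n$, let $\mu$ be its empirical distribution, and put $\nu:=\mu-f$. We may assume that $\mathcal R(f,P,x^n)\ge0$. All bounds below are uniform in $x^n$.

**Learning cost.** Let $p$ be a density that is constant on $m\le n$ bins, with bin masses $p_b$, and let $n_b$ be the bin counts. From (1),

$$\frac{p(x^n)}{P_m(x^n)}=\binom{n+m-1}{m-1}\cdot n!\prod_b\frac{p_b^{n_b}}{n_b!}\le(n+1)^m.\tag{14}$$

The multinomial probability in (14) is $O(\sqrt n)$ times a product of Poisson probabilities with means $np_b$. Each of these is at most $(np_b)^{-1/2}$. For $p=\Pi_mf$, the logarithm of the ratio is therefore at most

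$$\frac m2\log\frac nm+O(m+L).\tag{15}$$

**Regularity of the data.** In the rest of the proof, $k$ and $k'$ range over the powers of two in $[M,n]$. Let $\Delta_k:=D(\Pi_k\mu\,\|\,\Pi_kf)$, where $D$ is relative entropy. Apply (2) and (14) with $p=\Pi_k\mu$. Since the redundancy is non-negative and $\log\Pi_kf\ge\Pi_k\ell$,

$$n\Delta_k\le CkL+n\langle\ell-\Pi_k\ell,\mu\rangle.$$

Write $\ell-\Pi_k\ell=\sum_{k'>k}(\Pi_{k'}-\Pi_{k'/2})\ell+O(1/n)$. Each summand is bounded by $C/k'$ and has integral zero on every bin of width $2/k'$. So its integral against $f$ is at most $C/k'^2$. By Pinsker's inequality, its integral against $\nu$ is at most $C\sqrt{\Delta_{k'}}/k'$. With $\Gamma:=\max_kn\Delta_k/(kL)$, we get

$$n\Delta_k\le C\big(kL+n/k^2+\sqrt{\Gamma nL/k}\big).$$

Since $n\asymp M^3L$, this gives $\Gamma\le C(1+\sqrt\Gamma)$. Hence $\Delta_k\le CkL/n$.

For the $k$-bin partition, write $\mu_b,f_b,\nu_b$ for the bin masses. Then $\sum_b(\sqrt{\mu_b}-\sqrt{f_b})^2\le\Delta_k$. It follows that $\mu_b\le C/k$ when $k\le\sqrt{n/L}$. Because the partitions are nested, $\mu_b\le C\sqrt{L/n}$ for larger $k$. Consequently,

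$$\sum_b\nu_b^2\le\Delta_k\max_b\big(\sqrt{\mu_b}+\sqrt{f_b}\big)^2\le\frac{CL}n\Big(1+k\sqrt{L/n}\Big).\tag{16}$$

**Averaging over the number of bins.** Let $K:=\lceil M/L\rceil$, let $m$ and $m'$ range over $\{M+1,\dots,M+K\}$, and define

$$r:=\frac1K\sum_m(\ell-\log\Pi_mf).$$

By Lemma 3(b), $D(f\,\|\,\Pi_mf)\sim I/(24m^2)$. Combining (2) with (15) and averaging over $m$ gives

$$\begin{aligned}\mathcal R(f,P,x^n)&\le\frac1K\sum_m\Big[nD(f\,\|\,\Pi_mf)+\frac m2\log\frac nm\Big]+O(M)+n\langle r,\nu\rangle\\&=(1+o(1))V_n+n\langle r,\nu\rangle.\end{aligned}$$

It remains to show that $n\langle r,\nu\rangle=o(ML)$. We need two estimates on $r$, both of which use

$$\sum_{m,m'}\gcd(m,m')\le\sum_{d\le2M}d\,(2M/d)^2=O(M^2L).$$

First, Lemma 3(b) shows that $\ell-\log\Pi_mf=\ell'\zeta_m/m+o(1/m)$ in $L^2$. Franel's identity [4] states that $\langle\zeta_m,\zeta_{m'}\rangle=\gcd(m,m')^2/(12mm')$. It gives $\|K^{-1}\sum_m\zeta_m/m\|_2^2=O(L^3/M^3)$, so

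$$\|r\|_2=o(1/M).\tag{17}$$

Second, let $\omega_b$ be the oscillation of $r$ on a bin $b$ of width $1/k$. Let $J_b$ count the pairs $(j,m)$ with $0<j<m$ and $j/m$ in the closure of $b$. Each such pair contributes a jump of size $O(1/(KM))$ to $r$, so

$$\omega_b\le C/k+CJ_b/(KM).$$

For fixed $m,m'$, the integer $jm'-j'm$ is a multiple of $\gcd(m,m')$ and takes each value at most $\gcd(m,m')$ times. Thus at most $8M^2/k+\gcd(m,m')$ pairs $(j,j')$ satisfy $|j/m-j'/m'|\le1/k$. This gives $\sum_bJ_b^2\le C(K^2M^2/k+M^2L)$. Also $\sum_bJ_b\le CKM$. Therefore

$$\sum_b\omega_b\le C,\qquad\sum_b\omega_b^2\le C\big(1/k+L^3/M^2\big).\tag{18}$$

**Summing over scales.** Fix $a\ge1$. Choose powers of two $k_0\in[aM,2aM)$ and $k_1\in[n^{0.7},2n^{0.7})$, and decompose

$$r=\Pi_{k_0}r+\sum_{k_0\le k<k_1}(\Pi_{2k}-\Pi_k)r+(r-\Pi_{k_1}r).$$

By (16), $\|\Pi_{k_0}\nu\|_2^2\le CaML/n$. By (17), the first term contributes $o(\sqrt{nL/M})=o(ML)$ to $n\langle r,\nu\rangle$.

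By Cauchy–Schwarz, (16) and (18), the term at scale $k$ contributes at most

$$C\sqrt{nL\big(1/k+L^3/M^2\big)\big(1+k\sqrt{L/n}\big)}\le C\sqrt{nL\big(1/k+n^{-0.4}\big)}.$$

These contributions sum to at most $CML/\sqrt a+O(n^{0.3}L^{3/2})$, with $C$ independent of $a$.

The last term contributes at most $n\sum_b\omega_b(2f_b+|\nu_b|)$, where the sum is over the $k_1$ bins. By the same estimates this is $O(n^{0.3}\sqrt L)$.

Letting first $n$ and then $a$ tend to infinity completes the proof. □

## 6 Discussion

**Related Work** The closest results are the expected redundancy bounds for the switch-code [13] and the switch distribution [14], which build on the work of Rissanen, Speed and Yu [10]. Theorem 1 shows that their rates cannot be extended to all sequences. Changing the prior does not help, and neither do fixed share [7] or the more general switching schemes of Koolen and De Rooij [8], since these are all combinations.

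The trade-off (3) is familiar from the analysis of histogram code lengths on i.i.d. data by Hall and Hannan [6] and Yu and Speed [15]. Theorem 2 shows that it bounds the redundancy on every sequence. To our knowledge, neither this upper bound nor a lower bound for all combinations was previously known.

The obstruction lies in the predictors (1), because other codes do better. Following Opper and Haussler [9], Cesa-Bianchi and Lugosi [2] bound the minimax worst-case redundancy of a class of densities by a constant times

$$\inf_{\delta>0}\Big\{\log\mathcal N(\delta)+\int_0^\delta\sqrt{\log\mathcal N(x)}\,dx\Big\},$$

where $\mathcal N$ is the covering number for the metric $\sqrt n\,\|\log f-\log g\|_\infty$. For densities with $\operatorname{Lip}(\log f)\le a$ we have $\log\mathcal N(\delta)=O(1+a\sqrt n/\delta)$, and $\delta=n^{1/6}$ gives $O(n^{1/3})$. Mixing the resulting codes over $n$ and integer $a$ yields a single predictor with $\mathcal R_n(f,P)=O(n^{1/3})$ for every $f\in\mathcal T$. For each non-uniform $f\in\mathcal T$, every combination is worse than this by a factor of order at least $(\log n)^{2/3}$.

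Other examples in which Bayesian mixtures have suboptimal regret appear in [2] and in work of Ryabko [11]. These concern mixtures of the comparison class itself. Our lower bound allows arbitrary data-dependent weights and holds relative to each single non-uniform density in $\mathcal T$.

Two steps in our proofs have well-known antecedents. The linearisation (12) is the argument behind the optimality conditions for log-optimal portfolios [3, Chapter 16]. The cancellation in (17) resembles that in Scott's averaged shifted histogram [12], although here the bin width varies and the average appears only in the analysis.

**Future Work** Our results concern the leading term for a fixed $f$. They leave open whether switching improves lower-order terms of the worst-case redundancy, which may matter at realistic sample sizes. The lower bound also relies on a combination using the same weights throughout $[0,1]$. It would be interesting to know whether weights that vary with location, as in tree-based codes, can achieve $O(n^{1/3})$ on every sequence.

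## References

[1] A. Bonami. Étude des coefficients de Fourier des fonctions de $L^p(G)$. *Annales de l'Institut Fourier*, 20(2):335–402, 1970.

[2] N. Cesa-Bianchi and G. Lugosi. Worst-case bounds for the logarithmic loss of predictors. *Machine Learning*, 43:247–264, 2001.

[3] T. M. Cover and J. A. Thomas. *Elements of Information Theory*. Wiley, second edition, 2006.

[4] J. Franel. Les suites de Farey et le problème des nombres premiers. *Göttinger Nachrichten*, pages 198–201, 1924.

[5] D. A. Freedman. On tail probabilities for martingales. *Annals of Probability*, 3(1):100–118, 1975.

[6] P. Hall and E. J. Hannan. On stochastic complexity and nonparametric density estimation. *Biometrika*, 75(4):705–714, 1988.

[7] M. Herbster and M. K. Warmuth. Tracking the best expert. *Machine Learning*, 32:151–178, 1998.

[8] W. M. Koolen and S. de Rooij. Universal codes from switching strategies. *IEEE Transactions on Information Theory*, 59(11), 2013. arXiv:1311.6536.

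[9] M. Opper and D. Haussler. Worst case prediction over sequences under log loss. In *The Mathematics of Information Coding, Extraction and Distribution*. Springer, 1999.

[10] J. Rissanen, T. P. Speed, and B. Yu. Density estimation by stochastic complexity. *IEEE Transactions on Information Theory*, 38(2):315–323, 1992.

[11] D. Ryabko. Things Bayes can't do. In *Algorithmic Learning Theory*, 2016. arXiv:1610.08239.

[12] D. W. Scott. Averaged shifted histograms: effective nonparametric density estimators in several dimensions. *Annals of Statistics*, 13(3):1024–1040, 1985.

[13] T. van Erven, S. de Rooij, and P. Grünwald. Switching between predictors with an application in density estimation. CWI, Amsterdam, April 2007.

[14] T. van Erven, P. Grünwald, and S. de Rooij. Catching up faster by switching sooner: a prequential solution to the AIC-BIC dilemma. arXiv:0807.1005, 2008. Revised version in *Journal of the Royal Statistical Society, Series B*, 74(3):361–417, 2012.

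[15] B. Yu and T. P. Speed. Data compression and histograms. *Probability Theory and Related Fields*, 92:195–229, 1992.
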